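\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\rI}{\sqrt{I}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}
\title{Limit Equilibrium and Hidden Fee of the Pay-as-Bid Data Trading Market with Independent Private Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In the mobile data trading market (DTM) of Yu, Cheung, and Huang, buyers pay their own bids, sellers receive their own asks less an operation fee, and the operator keeps the price gap. With infinitely many fully informed users, all traders name one price and the gap is zero. In this paper, we solve this pay-as-bid double auction asymptotically for a large finite number $I$ of privately informed users. We assume i.i.d.\ types, values independent of order sizes, and undominated orders. The value density and the order sizes are bounded above and away from zero, and the density is continuous at the marginal values. The fee lies strictly between zero and the overage price, and the price unit is $o(1/(\rI\log I))$. We prove that equilibria with trade exist for large $I$, and that all of them, including mixed and asymmetric ones, have the same closed-form scaling limit. All trade takes place in an explicit price band of width asymptotic to $h/\rI$, and the limit law of the clearing price is not Gaussian. Up to $o(\rI)$, volume, user gains, and operator revenue equal those of the one-price equilibrium with the fee raised by $h/\rI$. If the price unit is $o(1/I)$, the expected loss in gains from trade net of the fee converges to an explicit positive constant.
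\end{abstract}}
\maketitle

\section{Introduction}\label{sec:1}
\subsection{Background and Motivation}
A \emph{data trading market} (DTM) lets a mobile subscriber sell unused quota to a subscriber who expects to run short. Yu, Cheung, and Huang \cite{ych} model such a market as a first-price, or \emph{pay-as-bid}, double auction. Every user submits a role, a price, and a quantity, and is served at his own price. The operator collects an operation fee on each unit sold, together with the gap between the matched buying and selling prices.

The analysis in \cite{ych} rests on a \emph{one-price equilibrium}: all traders name the competitive price, all their orders are filled, and the gap yields nothing. That equilibrium is derived under complete information with a negligible influence of each user, so the clearing price is known in advance.

A real market has finitely many users, and each knows only his own needs. The clearing price is then random. In a uniform-price auction this matters little, because a user can report his value and leave the price to the platform. In a pay-as-bid auction he must \emph{forecast} the price, and the price is itself produced by the other users' forecasts. Buyers protect themselves by bidding high and sellers by asking low, which opens the gap. It is not evident that these forecasts are determined at all, since an expectation of volatile prices might be self-fulfilling.

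This leads to three questions:
\begin{itemize}
\item Do privately informed users approach the one-price equilibrium, and how exactly do they bid?
\item How much does the operator earn from the price gap, and how should it adjust its fee?
\item How much of the gains from trade does the pay-as-bid rule destroy?
\end{itemize}

\subsection{Contributions}
We keep the payoffs and the trading rule of \cite{ych}, and study $I$ users with i.i.d.\ private types on a fine price grid. The exact conditions are in Assumption \ref{asm} and Definition \ref{def:eq}. We do not assume that strategies are symmetric, pure, or differentiable. Our key results are as follows.
\begin{itemize}
\item \emph{A single closed-form limit for all equilibria with trade} (Theorem \ref{thm:1}): Such equilibria exist for large $I$. On the scale $1/\rI$, their clearing price, bids, asks, and fill rates all converge to the same explicit limit. The $u$-quantile of the limit price is the average of the Gaussian quantiles between $u$ and a pivot $\lambda$, where $\lambda$ is the sellers' share of the slope of excess demand.
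\item \emph{The price gap is a hidden fee} (Theorem \ref{thm:2}): Up to $o(\rI)$, the market with fee $\theta$ gives the same volume, user gains, and operator revenue as the one-price equilibrium with fee $\theta+h/\rI$. We give $h$ in closed form.
\item \emph{Exact efficiency loss} (Theorem \ref{thm:3}): If the price unit is $o(1/I)$, the expected loss in gains from trade, net of the fee, converges to an explicit positive constant.
\end{itemize}
The model contains the standard unit-demand pay-as-bid double auction with no fee and independently drawn roles (Section \ref{sec:4c}), so the three theorems also apply to that auction.

\subsection{Related Literature}
Mobile data trading was studied in \cite{zheng,yup,wang,ych}. Zheng \emph{et al.} \cite{zheng} studied users' bids and their matching, Yu \emph{et al.} \cite{yup} studied one user's behavior under demand uncertainty, and Wang \emph{et al.} \cite{wang} combined trading with rollover. These papers do not solve the Bayesian game among finitely many traders.

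For \emph{uniform-price} double auctions, Rustichini \emph{et al.} \cite{rsw} proved that the relative inefficiency of symmetric equilibria with trade is $O(I^{-2})$. Cripps and Swinkels \cite{cs} obtained almost this rate for all nontrivial equilibria in a much more general setting, and Tatur \cite{tatur} analyzed a transaction fee. In these auctions traders bid almost truthfully, which is false under pay-as-bid pricing. With non-strategic random orders, Derksen \emph{et al.} \cite{derksen} showed that the clearing price is asymptotically Gaussian.

For \emph{one-sided} pay-as-bid auctions, Swinkels \cite{swinkels} proved asymptotic efficiency, and Hartline \emph{et al.} \cite{hsv} recently gave asymptotic welfare bounds for approximate equilibria. Pycia and Woodward \cite{pw} proved uniqueness and a bid representation for symmetrically informed bidders facing an exogenous random supply. Our formula is a two-sided relative of the familiar representation of first-price bids as averages of marginal values.

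The closest work on the \emph{two-sided} pay-as-bid rule is by Jantschgi \emph{et al.} \cite{jnpp}. They showed that a charge on the spread makes traders respond to their beliefs by guessing the clearing price, and that some beliefs then cause market failure. We determine which beliefs arise in equilibrium when types are i.i.d. To the best of our knowledge, the limit equilibrium, its uniqueness, and the resulting constants are new.

Two ideas in Lemma \ref{lem:1} are borrowed. That a little trade forces much trade is due to \cite{cs}. Obtaining an equilibrium with trade by adding and then removing non-strategic orders is due to Jackson and Swinkels \cite{js}.

Section \ref{sec:2} describes the model. Section \ref{sec:3} solves the trading game, and Section \ref{sec:4} derives the hidden fee and the efficiency loss. Section \ref{sec:5} evaluates the formulas, and Section \ref{sec:6} concludes. All proofs are in the appendices.

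\section{System Model}\label{sec:2}
We first describe the users and the platform, and then outline the analysis. Table \ref{tab:1} collects the notation.

\begin{table}[ht]
\centering
\caption{Key Notation}\label{tab:1}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$I$, $\kappa$, $\theta$, $\epsilon$ & Number of users, overage price, operation fee, price unit\\
$v_i$, $F$, $f$ & User $i$'s unit value, its distribution, and its density\\
$q_i^b$, $q_i^s$; $m_b$, $m_s$ & User $i$'s shortfall and surplus; their means\\
$\hp$, $\nu$ & Price and per-user volume of the one-price equilibrium\\
$M$, $V$ & Clearing price and expected total volume\\
$k_b$, $k_s$, $\lambda$, $\sigma$, $\tau$ & Market constants in \eqref{eq:const}\\
$\Phi$, $\varphi$, $z=\Phi^{-1}$ & Standard normal distribution, density, and quantile function\\
$\psi$, $h$ & Limit price in \eqref{eq:psi} and hidden fee in \eqref{eq:h}\\
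\bottomrule
\end{tabular}
\end{table}

\subsection{Users}
We consider one trading horizon with a fixed set of $I$ subscribers. As in \cite{ych}, user $i$ has a quota $Q_i$. His demand is $d_{i,h}>Q_i$ with probability $p_i$ and $d_{i,l}<Q_i$ otherwise, and he pays $\kappa$ per unit of overage. We write
\[
v_i=\kappa p_i,\qquad q_i^b=d_{i,h}-Q_i,\qquad q_i^s=Q_i-d_{i,l},\qquad q_i=(q_i^b,q_i^s),
\]
and call $(v_i,q_i)$ his \emph{type}. Only he observes it. Let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Relative to not trading, his gain from trading $r$ units at price $\pi$ is
\begin{equation}\label{eq:gain}
v_i\min\{r,q_i^b\}-\pi r\ \ \text{as a buyer},\qquad
(\pi-\theta-v_i)r-(\kappa-v_i)(r-q_i^s)^+\ \ \text{as a seller}.
\end{equation}

\subsection{Mobile Data Trading Platform}
Each user submits at most one order, either a \emph{bid} to buy or an \emph{ask} to sell. It states a quantity and a price in $[0,\kappa]$ that is a multiple of $\epsilon>0$. The platform matches the highest bids with the lowest asks for as long as the bid is at least the ask. Orders with the same role and price share the available amount equally, subject to their stated quantities. Each user trades at his own price, and sellers pay $\theta$ per unit sold.

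Let $D(\pi)$ be the total quantity of bids strictly above $\pi$, and let $S(\pi)$ be the total quantity of asks at or below $\pi$. The \emph{excess demand} and the \emph{clearing price} are
\[
N(\pi)=D(\pi)-S(\pi),\qquad M=\min\{\pi\ge\theta: N(\pi)\le 0\}.
\]

\subsection{Outline of Analysis}
We first show that any equilibrium with trade has volume of order $I$, and that its clearing price fluctuates by only $O(1/\rI)$. We then magnify prices by $\rI$ and derive an equation that every limit must satisfy. The main step is to show that this equation has exactly one solution. A tail estimate finally extends the result to users whose values are far from the price.

\section{Mobile Data Trading Game with Private Types}\label{sec:3}
\subsection{Model: Type Distribution and Benchmark}
Let $m_b=\E q_i^b$ and $m_s=\E q_i^s$. In the one-price equilibrium of \cite{ych}, users with $v_i>\hp$ buy $q_i^b$ and users with $v_i+\theta<\hp$ sell $q_i^s$. The price $\hp=\hp(\theta)\in(\theta,\kappa)$ and the per-user volume $\nu=\nu(\theta)$ are given by
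\begin{equation}\label{eq:comp}
\nu=m_b\,(1-F(\hp))=m_s\,F(\hp-\theta).
\end{equation}
The following assumption is in force throughout.

\begin{asm}\label{asm}
(a) Types are i.i.d., with a law that does not depend on $I$, and $v_i$ is independent of $q_i$. The density $f$ is bounded above and away from zero on $[0,\kappa]$. The sizes $q_i^b,q_i^s$ lie in $[\underline q,\bar q]$ with $\underline q>0$.

(b) The fee $\theta$ may depend on $I$, and converges to some $\theta_\infty\in(0,\kappa)$. The density is continuous at $\hp(\theta_\infty)$ and $\hp(\theta_\infty)-\theta_\infty$.

(c) The price unit satisfies $\epsilon\rI\log I\to0$.
\end{asm}

We always evaluate $\hp$ and $\nu$ at the actual fee. We evaluate the following constants at $\theta_\infty$:
\begin{equation}\label{eq:const}
\begin{gathered}
k_b=m_bf(\hp),\qquad k_s=m_sf(\hp-\theta),\qquad k=k_b+k_s,\qquad \lambda=k_s/k,\\
\sigma^2=(1-F(\hp))\,\E(q_i^b)^2+F(\hp-\theta)\,\E(q_i^s)^2,\qquad \tau=\sigma/k.
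\end{gathered}
\end{equation}
Here $k_b$ and $k_s$ are the slopes of demand and supply. If users reported truthfully, the clearing price would be approximately normal with mean $\hp$ and standard deviation $\tau/\rI$.

\subsection{Problem Formulation: Users' Bayesian Game}
Call an order \emph{admissible} if it is a bid for $q_i^b$ at a price in $[\theta,v_i]$, an ask for $q_i^s$ at a price in $[v_i+\theta,\kappa]$, or no order. This restriction removes weakly dominated orders. Indeed, under equal sharing a user receives the smaller of his stated quantity and an amount that does not depend on it. By \eqref{eq:gain}, the quantities $q_i^b$ and $q_i^s$ are therefore optimal at every profitable price. A bid below $\theta$ meets no admissible ask, and we identify it with no order. In particular, against admissible orders, the best admissible order is best among all orders.

\begin{defn}\label{def:eq}
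An \emph{equilibrium} is a profile of possibly mixed and asymmetric strategies in which every type of every user submits only \emph{optimal orders}, that is, admissible orders that maximize his expected gain. It is a \emph{trading equilibrium} if the expected volume $V$ is positive.
\end{defn}

The profile in which nobody submits an order is always an equilibrium, so the condition $V>0$ cannot be dropped. The \emph{fill rate} of an order is the expected fraction of its quantity that is traded. It is zero if no order is placed.

\subsection{Analysis: Bayes--Nash Equilibrium}
Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $I$ or on the equilibrium. All statements are for sufficiently large $I$.

\subsubsection{Existence and Price Concentration}
\begin{lem}\label{lem:1}
A symmetric trading equilibrium exists. Every trading equilibrium has $V\ge cI$.
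\end{lem}

Let $G$ be the distribution function of $M$. Let $\pi_u=\min\{\pi:G(\pi)\ge u\}$, and let $\mu=\pi_{1/2}$ be the median.

\begin{lem}\label{lem:2}
Along every sequence of trading equilibria:

(a) $\Pr(|M-\mu|>t)\le C(t\rI)^{-3/2}+C/\rI$ for all $t>0$;

(b) no optimal bid exceeds $\mu+CI^{-1/4}$, and no optimal ask is below $\mu-CI^{-1/4}$;

(c) $\max_\pi\Pr(M=\pi)\to0$.
\end{lem}

The proofs are in Appendices \ref{app:b} and \ref{app:c}. Part (a) rules out self-fulfilling volatility. Users with values in $(\mu-\theta,\mu)$ can trade only against the imbalance at the median price, which is $O(\rI)$. Their gains are therefore small, whereas a volatile price would give them large gains.

\subsubsection{Best Response Analysis}
Measure prices, buyers' values $v$, and sellers' costs $v+\theta$ from $\hp$ in units of $\tau/\rI$. Suppose that the clearing price has quantile function $P$ in these units. A buyer with value $x$ who bids $P(u)$ gains $u(x-P(u))$ per unit. A seller with cost $x$ who asks $P(u)$ gains $(1-u)(P(u)-x)$. Either side may avoid whole ranges of prices, so best responses are described by two envelopes on $(0,1)$:
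\begin{equation}\label{eq:env}
X=\text{greatest convex minorant of }uP(u),\qquad Y=\text{least concave majorant of }(1-u)P(u).
\end{equation}
At quantile $u$, the marginal buyer has value $X'(u)$ and the marginal seller has cost $-Y'(u)$.

\begin{lem}\label{lem:3}
Every sequence of trading equilibria has a subsequence along which $\rI(M-\hp)/\tau$ converges in law to a limit whose quantile function $P$ satisfies
\begin{gather}
\lim_{u\to0}uP(u)=\lim_{u\to1}(1-u)P(u)=0,\label{eq:bd}\\
(1-\lambda)X'(u)-\lambda Y'(u)=z(u)\quad\text{for almost every }u\in(0,1).\label{eq:clear}
\end{gather}
\end{lem}
The proof is in Appendix \ref{app:d}.

\subsubsection{Unique Limit Characterization}
If neither side avoids any price, then \eqref{eq:clear} reads $[(u-\lambda)P(u)]'=z(u)$. Only one solution of this equation is finite at $u=\lambda$, namely
\begin{equation}\label{eq:psi}
\psi(u)=\frac1{u-\lambda}\int_\lambda^u z(w)\,dw=\frac{\varphi(z(\lambda))-\varphi(z(u))}{u-\lambda}.
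\end{equation}
It extends to a continuous increasing function on $[0,1]$, with
\[
\psi(0)=-\varphi(z(\lambda))/\lambda,\qquad \psi(\lambda)=z(\lambda),\qquad \psi(1)=\varphi(z(\lambda))/(1-\lambda).
\]
The next lemma excludes all other solutions, including those with jumps or with price ranges used by only one side. Define
\[
x_b(u)=\psi(u)+u\psi'(u),\qquad x_s(u)=\psi(u)-(1-u)\psi'(u).
\]

\begin{lem}\label{lem:4}
On $(0,1)$, the function $x_b$ increases strictly from $\psi(0)$ to $+\infty$, and $x_s$ increases strictly from $-\infty$ to $\psi(1)$. The only nondecreasing $P:(0,1)\to\mathbb R$ that satisfies \eqref{eq:bd} and \eqref{eq:clear} is $P=\psi$.
\end{lem}

Most traders have values far from the price on the scale $1/\rI$. The following lemma controls them.

\begin{lem}\label{lem:5}
In a trading equilibrium, consider a user with $v=\hp+\tau x/\rI$ or $v+\theta=\hp-\tau x/\rI$, where $x\ge C$. Each of his optimal orders has a fill rate $1-\ell$ with
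\begin{equation}\label{eq:tail}
\ell\le Ce^{-cx^2}+C\epsilon\rI/x+I^{-2}.
\end{equation}
\end{lem}

The proofs are in Appendices \ref{app:e} and \ref{app:f}. Let $u_b$ be the inverse of $x_b$, with $u_b(x)=0$ for $x\le\psi(0)$. Let $u_s$ be the inverse of $x_s$, with $u_s(x)=1$ for $x\ge\psi(1)$.

\begin{thm}\label{thm:1}
Under Assumption \ref{asm}, trading equilibria exist for all large $I$, and every sequence of them has the following properties.

(a) $\rI(M-\hp)/\tau$ converges in law to $\psi(\xi)$, where $\xi$ is uniform on $[0,1]$.

(b) Every optimal order has the fill rate in Table \ref{tab:2}. If its fill rate is positive, it also has the role, quantity, and price in Table \ref{tab:2}. The $o(1)$ terms are uniform over users, types, and optimal orders.

(c) All trade takes place at prices between $\hp+\tau(\psi(0)-o(1))/\rI$ and $\hp+\tau(\psi(1)+o(1))/\rI$.
\end{thm}

\begin{table}[ht]
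\centering
\caption{Users' Decisions in Every Trading Equilibrium}\label{tab:2}
\begin{tabular}{cccccc}
\toprule
\textbf{User} & \textbf{Local type $x$} & \textbf{Role} & \textbf{Quantity} & \textbf{Price} & \textbf{Fill rate}\\
\midrule
$v\ge\hp-\theta/2$ & $\rI(v-\hp)/\tau$ & buyer & $q^b$ & $\hp+\tau[\psi(u_b(x))+o(1)]/\rI$ & $u_b(x)+o(1)$\\
$v<\hp-\theta/2$ & $\rI(v+\theta-\hp)/\tau$ & seller & $q^s$ & $\hp+\tau[\psi(u_s(x))+o(1)]/\rI$ & $1-u_s(x)+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix \ref{app:g}. Theorem \ref{thm:1} confirms the one-price equilibrium as the first-order limit. At the next order there are two main prices: almost all buyers bid the top of the band, and almost all sellers ask the bottom. The clearing price is set by the marginal users, of order $\rI$ in number, whose orders lie in between. The theorem does not assert uniqueness for a fixed $I$.

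\section{Operation Fee and Market Efficiency}\label{sec:4}
\subsection{Model: Operator's Revenue}
With a fixed set of subscribers, trading affects the operator's revenue through operation fees, the price gap, and overage payments. We call the sum of the first two the \emph{trading revenue}. Define
\begin{equation}\label{eq:h}
h_b=\tau\psi(1)=\frac{\sigma\varphi(z(\lambda))}{k_b},\qquad
h_s=-\tau\psi(0)=\frac{\sigma\varphi(z(\lambda))}{k_s},\qquad h=h_b+h_s.
\end{equation}

\subsection{Analysis: The Hidden Fee}
\begin{thm}\label{thm:2}
Under Assumption \ref{asm}, consider any sequence of trading equilibria. The expected volume, total user gain, trading revenue, and overage revenue each differ by $o(\rI)$ from $I$ times their per-user values in the one-price equilibrium with fee $\theta+h/\rI$. In particular,
\[
V=I\nu-\sigma\varphi(z(\lambda))\rI+o(\rI),\qquad \E[\text{gap revenue}]=\nu h\rI+o(\rI).
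\]
\end{thm}

The proof is in Appendix \ref{app:h}. Suppose that the operator has chosen a fee $\theta^*\in(0,\kappa)$ using the one-price model. By Theorem \ref{thm:2}, posting $\theta^*-h/\rI$ gives the intended outcome up to $o(\rI)$ in every trading equilibrium. At this order, the right to keep the price gap offers the operator nothing that a fee does not.

\subsection{Analysis: Efficiency Loss}\label{sec:4c}
If user $i$ buys $r_i^b\in[0,q_i^b]$ and sells $r_i^s\in[0,q_i^s]$, the \emph{gains from trade net of the fee} are
\[
\Sigma=\sum_i\bigl[v_ir_i^b-(v_i+\theta)r_i^s\bigr].
\]
Let $\Sigma^*$ be the maximum of $\Sigma$, for the realized types, subject to $\sum_ir_i^b=\sum_ir_i^s$.

\begin{thm}\label{thm:3}
Suppose that Assumption \ref{asm} holds and $\epsilon I\to0$. Along every sequence of trading equilibria,
\[
\E\Sigma^*-\E\Sigma\ \longrightarrow\ \frac{\sigma^2\lambda(1-\lambda)}{2k}\int_0^1\psi'(u)^2\,du\ \in(0,\infty).
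\]
\end{thm}

The proof is in Appendix \ref{app:i}. To recover the standard double auction, take $\theta=\kappa/2$ and unit sizes. A user with $v>\kappa/2$ can then only buy, and a user with $v<\kappa/2$ can only sell, at cost $v+\kappa/2$. This is a pay-as-bid double auction with no fee, in which roles are drawn independently and values and costs lie in $[\kappa/2,\kappa]$. Here $\Sigma$ is the usual gains from trade. The relative inefficiency is thus of exact order $1/I$. For comparison, the uniform-price bound of \cite{rsw}, proved for fixed roles, is $O(I^{-2})$.

\section{Performance Evaluation}\label{sec:5}
We evaluate the formulas for uniform $p_i$, the case used for the operator's problem in \cite{ych}. Then $\lambda=m_s/(m_b+m_s)$, and
\[
h=\varphi(z(\lambda))\Bigl(\frac1{m_b}+\frac1{m_s}\Bigr)\sqrt{\kappa(\kappa-\theta)\bigl[\lambda\,\E(q_i^b)^2+(1-\lambda)\,\E(q_i^s)^2\bigr]}.
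\]
The hidden fee decreases with the posted fee. For fixed mean order sizes, it increases with their variances.

Table \ref{tab:3} uses $\kappa=60$, $\theta=12$, and deterministic demand levels $d_{i,h}=25$ and $d_{i,l}=15$. For a quota of $20$, the term $h/\rI$ is $2.14$ when $I=400$, about $18\%$ of the posted fee, and $0.43$ when $I=10{,}000$. These are values of the asymptotic formulas for a fine price grid. They are not simulations, and we have not bounded the error at a given $I$.

\begin{table}[ht]
\centering
\caption{Asymptotic Constants for Two Quotas}\label{tab:3}
\begin{tabular}{ccccccc}
\toprule
Quota & $\lambda$ & $\hp$ & $\nu$ & $h_b$ & $h_s$ & $h$\\
\midrule
20 & 0.5 & 36.0 & 2.00 & 21.4 & 21.4 & 42.8\\
22 & 0.7 & 26.4 & 1.68 & 28.5 & 12.2 & 40.7\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:6}
We studied the pay-as-bid DTM with many users, i.i.d.\ private types, and a fine price grid. First, all trading equilibria share one closed-form limit. Second, the price gap acts as an additional fee $h/\rI$, which the operator can offset. Third, when the price unit is $o(1/I)$, the loss in net gains from trade tends to an explicit constant. Coarse price grids, correlated demands, and operator selection by finitely many users are left for future work.

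\appendices
\section{Details of the Market Mechanism}\label{app:a}
All orders below are admissible. The reflection $v\mapsto\kappa-v$, $\pi\mapsto\kappa+\theta-\pi$ exchanges buyers and sellers, and only shifts the price grid. We therefore often give an argument for buyers only.

\emph{Allocation.} For every $\pi$, the realized volume lies between $\min\{D(\pi),S(\pi)\}$ and $\max\{D(\pi),S(\pi)\}$. A smaller volume would leave a bid above $\pi$ and an ask at most $\pi$ both unfilled. A larger one would match a bid at most $\pi$ with an ask above $\pi$. Price priority then gives:
\begin{itemize}
\item[(A1)] The filled quantity of bids $\le\pi$ and the unfilled quantity of asks $\le\pi$ are each at most $N(\pi)^-$. The filled quantity of asks $>\pi$ and the unfilled quantity of bids $>\pi$ are each at most $N(\pi)^+$.
\end{itemize}
Hence bids above $M$ and asks below $M$ are filled completely, while bids below $M$ and asks above $M$ receive nothing.

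Write $N(\pi)=\sum_in_i(\pi)$, where the terms $n_i(\pi)\in\{q_i^b,-q_i^s,0\}$ are independent, and let $N_{-i}=N-n_i$. Applying (A1) to any order of user $i$ gives:
\begin{itemize}
\item[(A2)] A bid $>\pi$ receives at least $\min\{q_i^b,N_{-i}(\pi)^-\}$, and a bid $\le\pi$ at most $N_{-i}(\pi)^-$. An ask $\le\pi$ sells at least $\min\{q_i^s,N_{-i}(\pi)^+\}$, and an ask $>\pi$ at most $N_{-i}(\pi)^+$.
\end{itemize}
The term $n_i(\pi)$ vanishes when $v_i\in(\pi-\theta,\pi)$, and the volume is at most $\bar q$ times the number of nonzero terms. So for some $c_0>0$ and all $\pi\in[\theta,\kappa]$,
\begin{equation}\label{eq:count}
\Pr(n_i(\pi)=0)\ge c_0,\qquad \sum_i\Pr(n_i(\pi)\ne0)\ge V/\bar q.
\end{equation}

\emph{Envelope property.} Let $T_i(v,q)$ be the optimal expected gain of user $i$ with type $(v,q)$. It is unchanged if we also allow unprofitable prices in $[\theta,\kappa]$, so it is a maximum of finitely many affine functions of $v$. Thus it is convex in $v$, and the expected net purchase of any optimal order is a subgradient. In particular, this purchase is nondecreasing in $v$. We write $T(v)=I^{-1}\sum_i\E\,T_i(v,q_i)$. For almost every $v$, the derivative $T'(v)$ is the average expected net purchase at value $v$.

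\emph{Probability estimates.} Let $N$ be a sum of $I$ independent terms bounded by $\bar q$, with variance $s^2\ge cI$. We use the Berry--Esseen theorem, Hoeffding's inequality, and the Cram\'er--Feller theorem \cite{feller} in the following forms:
\begin{gather*}
\sup_t|\Pr(N-\E N\le ts)-\Phi(t)|\le C/\rI,\qquad \Pr(N-\E N>ts)\le e^{-ct^2}\quad(t\ge0),\\
\Pr(N-\E N>ts)/(1-\Phi(t))\to1\quad\text{uniformly for }0\le t\le2\log I.
\end{gather*}

\section{Proof of Lemma \ref{lem:1}}\label{app:b}
\emph{Volume.} Let $\pi^\circ=(\theta+\kappa)/2$, $a_j=\Pr(n_j(\pi^\circ)\ne0)$, and $\Lambda=\sum_ja_j$. We first show that
\begin{equation}\label{eq:imb}
\Pr\bigl(|N_{-i}(\pi^\circ)|\ge\underline q/2\bigr)\ge c\min\{1,\Lambda-a_i\}.
\end{equation}
Choose a set $J$ of users other than $i$ with $\min\{1,\Lambda-a_i\}\le\sum_Ja_j\le2$. By \eqref{eq:count}, all terms in $J$ vanish with probability at least $e^{-2/c_0}$. Exactly one is nonzero with probability at least $e^{-2/c_0}\sum_Ja_j$. Condition on the sum of the terms outside $J\cup\{i\}$. If its absolute value is at least $\underline q/2$, use the first event, and otherwise use the second. This proves \eqref{eq:imb}.

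Let $g=(\kappa-\theta)/4$. User $i$ can bid in $(\pi^\circ,\pi^\circ+\epsilon]$ when $v_i\ge\kappa-g$, and ask in $(\pi^\circ-\epsilon,\pi^\circ]$ when $v_i\le g$. Each unit then earns at least $g-\epsilon$. By (A2) and \eqref{eq:imb}, his ex ante gain is at least $c\min\{1,\Lambda-a_i\}$. At most one user has $a_i>\Lambda/2$, and the users' total gain is at most $\kappa V$. With \eqref{eq:count}, we obtain
\[
V\ge cI\min\{1,V\}.
\]
If $V>0$ and $cI>1$, this forces $V\ge cI$.

\emph{Existence.} Fix a large $I$ and a grid price in $(\theta,\kappa)$. Perturb the game by making each user \emph{passive} with probability $\gamma\in(0,1/2]$, independently of everything else. A passive user bids or asks the fixed price if that is admissible, and otherwise places no order.

There are finitely many roles and prices, and the type determines the quantity. The admissible mixed strategies thus form a convex, weak$^*$ compact set of vectors of bounded functions of the type. Ex ante payoffs and $V$ are multilinear in the strategies. They are jointly weak$^*$ continuous because types are independent: a bounded function of the type profile can be approximated in $L^1$ by finite sums of products (cf.\ \cite{mw}). The Kakutani--Fan--Glicksberg theorem gives a symmetric equilibrium of the perturbed game.

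This equilibrium has $V>0$. The volume argument applies to it with the lower bound on gains halved, so $V\ge cI$ with $c$ independent of $\gamma$. Let $\gamma\to0$ and take a weak$^*$ limit point. After a change on a null set of types, it is an equilibrium of the original game with $V\ge cI$. \QEDB

\section{Proof of Lemma \ref{lem:2}}\label{app:c}
By Cauchy--Schwarz, $\mathrm{Var}\,n_i\ge\Pr(n_i=0)\,\E n_i^2$. Hence \eqref{eq:count} and Lemma \ref{lem:1} give
\begin{equation}\label{eq:var}
cI\le\mathrm{Var}\,N(\pi)\le CI\qquad(\theta\le\pi\le\kappa).
\end{equation}
By Berry--Esseen, $N(\pi)$ lies in any given interval of length $4\bar q$ with probability at most $\delta=C/\rI$. Since $G(\pi)=\Pr(N(\pi)\le0)$ for $\pi\ge\theta$, (A2) yields the following bounds on fill rates:
\begin{equation}\label{eq:fill}
\begin{aligned}
&\text{bid}>\pi:\ \text{at least }G(\pi)-\delta; &&\text{bid}\le\pi:\ \text{at most }G(\pi)+\delta;\\
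&\text{ask}\le\pi:\ \text{at least }1-G(\pi)-\delta;\quad &&\text{ask}>\pi:\ \text{at most }1-G(\pi)+\delta.
\end{aligned}
\end{equation}
Using the nearest suitable grid price, we obtain for every real $\pi$
\begin{equation}\label{eq:guar}
\begin{aligned}
T_i(v,q)&\ge q^b(v-\pi-\epsilon)(G(\pi)-\delta)&&\text{if }v\ge\pi+\epsilon,\\
T_i(v,q)&\ge q^s(\pi-\epsilon-\theta-v)(1-G(\pi)-\delta)\quad&&\text{if }v+\theta\le\pi-\epsilon.
\end{aligned}
\end{equation}

\emph{Part (a).} Let $\rho(t)=\Pr(|M-\mu|>t)$. We have $\Pr(N(\mu)\le0)\ge1/2$, so Chebyshev's inequality gives $\E N(\mu)\le C\rI$, and hence $\E[(N(\mu)^+)^2]\le CI$. Similarly, $\E[(N(\mu-)^-)^2]\le CI$.

For $0\le t\le\theta/4$, let $J_t=(\mu-\theta+t,\mu-t)$. This is a subinterval of $[0,\kappa]$ of length at least $\theta/2$. A user with value in $J_t$ can only bid below $\mu-t$ or ask above $\mu+t$. Such users trade only if $|M-\mu|>t$, and by (A1) they trade at most $N(\mu-)^-+N(\mu)^+$ in total. By Cauchy--Schwarz, their expected total trade is at most $C\sqrt{I\rho(t)}$.

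Both $T(v)/\kappa$ and $|T'(v)|$ are bounded by the average expected trade at value $v$, and $f$ is bounded below. Therefore $\int_{J_t}(T+|T'|)\le C\sqrt{\rho(t)/I}$. It follows that $T\le C\sqrt{\rho(t)/I}$ on the closure of $J_t$.

Apply \eqref{eq:guar} with $(v,\pi)=(\mu-t,\mu-t-t')$ and with $(v,\pi)=(\mu-\theta+t,\mu+t+t')$. For $t'\ge2\epsilon$, this gives
\[
\rho(t+t')\le2\delta+\frac{C\sqrt{\rho(t)}}{t'\rI}.
\]
Taking $t=0$ shows that $\rho(t')\le C/(t'\rI)$ for $2\epsilon\le t'\le\kappa$. Taking $t=t'$ then proves (a) on $[4\epsilon,\theta/2]$. Below $4\epsilon$ the claim is trivial, and above $\theta/2$ it follows from $\rho(\theta/2)\le C/\rI$.

\emph{Part (b).} Apply \eqref{eq:guar} and (a) with $\pi=\mu+I^{-1/4}$. A user with $v\ge\pi+\epsilon$ gains at least $q^b(v-\mu-CI^{-1/4})$. A bid $\pi'$ gains at most $q^b(v-\pi')$, so his optimal bids are at most $\mu+CI^{-1/4}$. For smaller $v$, the claim follows from admissibility.

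\emph{Part (c).} Almost surely $S(\theta)=0$, so $\Pr(M=\theta)=\Pr(N(\theta)=0)\le\delta$. Every other possible value of $M$ is a grid price $\pi>\theta$. For such a price, let
\[
E_b=\{N(\pi)\le-\bar q\},\qquad E_s=\{N(\pi-)\ge\bar q\}.
\]
Then $\Pr(M=\pi)\le\Pr(E_b\cap E_s)+2\delta$.

Consider a user with $v\ge\pi+\epsilon$ who bids $\pi$ and receives $r$. By (A2), bidding $\pi+\epsilon$ would give him $r'\ge r$, with $r'=q^b$ on $E_b$. Optimality gives $(v-\pi)\E(r'-r)\le\epsilon\bar q$. So any user who bids $\pi$ has an expected unfilled quantity on $E_b$ of at most $\bar q\min\{1,\epsilon/(v-\pi)\}$. Summing over users and integrating over values gives at most $CI\epsilon\log(1/\epsilon)$, which is $o(\rI)$ by Assumption \ref{asm}(c). The same holds for asks at $\pi$ on $E_s$.

On $E_b\cap E_s$ we have $M=\pi$. Since purchases equal sales, the unfilled quantity of orders at $\pi$ is then at least $|\tilde N|$, where $\tilde N=D(\pi-)-S(\pi)$. Thus $\E[|\tilde N|;E_b\cap E_s]=o(\rI)$, uniformly in $\pi$. The proof of \eqref{eq:var} also applies to $\tilde N$, so $\Pr(|\tilde N|\le\eta\rI)\le C\eta+C/\rI$. Hence $\Pr(E_b\cap E_s)\le C\eta+o(1)$ for every $\eta>0$. \QEDB

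\section{Proof of Lemma \ref{lem:3}}\label{app:d}
We center at $\mu$ until the last step. By Lemma \ref{lem:2}(b), an optimal order can be filled only if its price is within $CI^{-1/4}$ of $\mu$. So users with $v\ge\mu-\theta/2$ never sell, and the other users never buy. Since $V\ge cI$, a positive fraction of users must be able to trade on each side. Hence $\theta+c\le\mu\le\kappa-c$.

\emph{Step 1: Prices.} Let $G_I$ be the distribution function of $\rI(M-\mu)/\tau$. By Lemma \ref{lem:2}(a), along a subsequence $G_I$ converges weakly to a distribution $G_\infty$ whose tails beyond $\pm t$ are at most $Ct^{-3/2}$. Its quantile function satisfies $|P(u)|\le C\min\{u,1-u\}^{-2/3}$, which gives \eqref{eq:bd}.

\emph{Step 2: Payoffs.} Define
\[
U_I(x)=\frac{\rI}{\tau q^b}\,T_i\Bigl(\mu+\frac{\tau x}{\rI},q\Bigr),\qquad
U(x)=\sup_y\,(x-y)G_\infty(y)=\sup_{0<u<1}\,[ux-X(u)].
\]
We claim that $U_I\to U$, uniformly in $i$, $q$, and bounded $x$. The lower bound follows from \eqref{eq:guar} at continuity points of $G_\infty$.

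For the upper bound, an optimal order with positive gain is a bid $\mu+\tau y/\rI$ with $-CI^{1/4}\le y\le x$. By \eqref{eq:fill},
\[
U_I(x)\le(x-y)G_I(y)+O(I^{-1/4}).
\]
If $y\le-K$ with $K\ge1+|x|$, Lemma \ref{lem:2}(a) bounds this by $CK^{-1/2}+O(I^{-1/4})$. If $y\in[-K,x]$, use the fact that $\limsup G_I(y_I)\le G_\infty(y)$ whenever $y_I\to y$. Letting $K\to\infty$ proves the claim for each $x$. The convergence is locally uniform because each $U_I$ is $1$-Lipschitz on bounded sets for large $I$.

In the same way, the rescaled gain of a seller with cost $\mu+\tau x/\rI$ converges to $\sup_u[Y(u)-(1-u)x]$.

\emph{Step 3: Marginal users.} The fill rate of an optimal order at $x$ is a subgradient of $U_I$. By Step 2, all its limit points lie in $\partial U(x)$.

Fix $u\in(0,1)$ at which $X$ and $Y$ are differentiable. By convex duality, $u\in\partial U(x)$ if and only if $x=X'(u)$. Hence the closed interval $\partial U(x)$ lies strictly above $u$ when $x>X'(u)$, and strictly below $u$ when $x<X'(u)$. Lemma \ref{lem:2}(c) gives $G(\pi_u)\to u$. Combine this with \eqref{eq:fill} and the monotonicity of net purchases. For every $\eta>0$ and all large $I$, we obtain:
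\begin{equation}\label{eq:thr}
\begin{aligned}
&\text{users with }v\ge\mu+\tau(X'(u)+\eta)/\rI\text{ bid above }\pi_u,\\
&\text{users with }v\le\mu+\tau(X'(u)-\eta)/\rI\text{ do not.}
\end{aligned}
\end{equation}
Likewise, users with $v+\theta\le\mu+\tau(-Y'(u)-\eta)/\rI$ ask at most $\pi_u$, and users with $v+\theta\ge\mu+\tau(-Y'(u)+\eta)/\rI$ do not.

\emph{Step 4: Market clearing.} Since $f$ is bounded and $\eta$ is arbitrary,
\begin{equation}\label{eq:mean}
\frac{\E N(\pi_u)}{I}=m_b\Bigl[1-F\Bigl(\mu+\frac{\tau X'(u)}{\rI}\Bigr)\Bigr]-m_sF\Bigl(\mu-\theta-\frac{\tau Y'(u)}{\rI}\Bigr)+o(I^{-1/2}).
\end{equation}
Because $\Pr(N(\pi_u)\le0)\to u\in(0,1)$, the left side is $O(I^{-1/2})$. Comparing with \eqref{eq:comp} and using the bounds on $f$, we see that $a_I=\rI(\mu-\hp)/\tau$ is bounded. Pass to a subsequence with $a_I\to a$. Then \eqref{eq:mean} becomes
\[
\E N(\pi_u)=-\sigma\rI\,\bigl[a+(1-\lambda)X'(u)-\lambda Y'(u)+o(1)\bigr].
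\]
By Step 3, $n_i(\pi_u)$ equals $q_i^b\one\{v_i>\hp\}-q_i^s\one\{v_i+\theta<\hp\}$ with probability $1-o(1)$, uniformly in $i$. So $\mathrm{Var}\,N(\pi_u)=(\sigma^2+o(1))I$. Berry--Esseen now gives
\[
z(u)=a+(1-\lambda)X'(u)-\lambda Y'(u).
\]
Centering at $\hp$ replaces $P$, $X$, and $Y$ by $P+a$, $X+au$, and $Y+a(1-u)$. This yields \eqref{eq:clear} and preserves \eqref{eq:bd}. \QEDB

\section{Proof of Lemma \ref{lem:4}}\label{app:e}
\emph{Step 1: $\psi$ is a solution.} Let $X_*=u\psi$ and $Y_*=(1-u)\psi$, so that $X_*'=x_b$ and $Y_*'=-x_s$. With $w=\lambda+t(u-\lambda)$, we have $\psi(u)=\int_0^1z(w)\,dt$. Since $z'=1/\varphi(z)$ and $z''=z/\varphi(z)^2$,
\[
X_*''(u)=\int_0^1t\,z'(w)\Bigl[2+\frac{tu\,z(w)}{\varphi(z(w))}\Bigr]dt.
\]
The bracket is positive, because $tu\le w$ and $|s|\Phi(s)<\varphi(s)$ for $s<0$. Thus $X_*''>0$, and by symmetry $Y_*''<0$. The limits of $x_b$ and $x_s$ follow from $\psi'=(z-\psi)/(u-\lambda)$. The envelopes \eqref{eq:env} of $\psi$ are therefore $X_*$ and $Y_*$. Since $(1-\lambda)X_*-\lambda Y_*=(u-\lambda)\psi$, they satisfy \eqref{eq:clear}. Condition \eqref{eq:bd} holds because $\psi$ is bounded.

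\emph{Step 2: Contact sets.} Let $P$ be any solution. By \eqref{eq:bd}, $uP(u)$ is bounded below and $X(0+)=0$. Similarly, $Y(1-)=0$. The two terms $(1-\lambda)X'$ and $-\lambda Y'$ are nondecreasing and their sum is continuous, so $X$ and $Y$ are $C^1$ on $(0,1)$. We have
\begin{equation}\label{eq:sand}
\frac{X(u)}u\le P(u-)\le P(u+)\le\frac{Y(u)}{1-u}.
\end{equation}
Let $\mathcal A$ be the set where the first inequality is tight, and $\mathcal B$ the set where the last is tight. Both are closed in $(0,1)$ by semicontinuity. The function $X$ is locally affine off $\mathcal A$, since otherwise a short chord would give a larger convex minorant. Likewise, $Y$ is locally affine off $\mathcal B$. As $z$ is strictly increasing, $\mathcal A\cup\mathcal B=(0,1)$.

The set $\mathcal A$ accumulates at $1$. Otherwise $X$ is affine, hence bounded, on some interval $(\gamma,1)\subset\mathcal B$. By \eqref{eq:clear}, $-Y'(u)\to\infty$ as $u\to1$, so $P(u+)=Y(u)/(1-u)\to\infty$. Then $uP(u)$ has affine minorants that are arbitrarily large at $1$. This gives $X(1-)=\infty$, a contradiction. Symmetrically, $\mathcal B$ accumulates at $0$.

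\emph{Step 3: Where the envelopes separate.} Let
\[
\Gamma(u)=uY(u)-(1-u)X(u),
\]
which is nonnegative by \eqref{eq:sand}. Let $(\alpha,\beta)$ be a component of $\{\Gamma>0\}$.

We claim that if $u\in\mathcal B\cap(\alpha,\beta)$, then $(u,\beta)$ does not meet $\mathcal A$. For $w$ slightly above $u$, we have $P(w-)\ge Y(u)/(1-u)>X(w)/w$, so $w\notin\mathcal A$. If $\mathcal A$ met $(u,\beta)$, it would thus have a first point $w$ there. Then $(u,w)\subset\mathcal B$, so $P(w-)=Y(w)/(1-w)>X(w)/w$. This contradicts $w\in\mathcal A$.

Let $\gamma=\inf(\mathcal B\cap(\alpha,\beta))$, with $\gamma=\beta$ if the set is empty. We conclude that
\begin{equation}\label{eq:pat}
Y\text{ is affine on }(\alpha,\gamma),\qquad X\text{ is affine on }(\gamma,\beta).
\end{equation}
By Step 2, the first interval can be nonempty only if $\alpha>0$, and the second only if $\beta<1$.

\emph{Step 4: Comparison with $\psi$.} Let $R=(X-X_*)/\lambda$, so that $R(0+)=0$. By \eqref{eq:clear}, $(Y-Y_*)'=(1-\lambda)R'$. Since $Y-Y_*$ vanishes at $1$, the limit $R_1=R(1-)$ is finite, and $Y-Y_*=(1-\lambda)(R-R_1)$. Substituting gives
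\[
\Gamma(u)=(u-\lambda)R(u)-(1-\lambda)uR_1.
\]
From $\Gamma(\lambda)\ge0$ we obtain $R_1\le0$. We now show that $R'\ge0$ everywhere.

If $\Gamma(u)=0$ and $u\ne\lambda$, then $u$ minimizes $\Gamma$, so also $\Gamma'(u)=0$. These two equations give
\[
R'(u)=-\frac{\lambda(1-\lambda)R_1}{(u-\lambda)^2}\ge0.
\]
If $\Gamma(\lambda)=0$, then $R_1=0$ and $(u-\lambda)R(u)\ge0$ for all $u$. Hence $R(\lambda)=0$ and $R'(\lambda)\ge0$.

It remains to consider a component $(\alpha,\beta)$ of $\{\Gamma>0\}$. If $(\alpha,\gamma)$ is nonempty, then $R$ is convex there by \eqref{eq:pat} and Step 1. Also $\alpha$ is a zero of $\Gamma$ in $(0,1)$, so $R'\ge R'(\alpha)\ge0$ on this interval. If $(\gamma,\beta)$ is nonempty, then $R$ is concave there and $\beta$ is a zero of $\Gamma$ in $(0,1)$, so $R'\ge R'(\beta)\ge0$.

Thus $R$ is nondecreasing, with $R(0+)=0\ge R(1-)$. Hence $R\equiv0$, so $X=X_*$ and $Y=Y_*$. By \eqref{eq:sand}, $P=\psi$. \QEDB

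\section{Proof of Lemma \ref{lem:5}}\label{app:f}
By Lemmas \ref{lem:3} and \ref{lem:4}, the conclusions of Appendix \ref{app:d}, centered at $\hp$, hold along every sequence of trading equilibria with $P=\psi$. Take $u=1/2$ in \eqref{eq:thr}. Then $|\mu-\hp|\le C/\rI$, users with $v\ge\hp+C/\rI$ bid at least $\mu$, and users with $v+\theta\le\hp-C/\rI$ ask at most $\mu$.

Let $L(\pi)=\Pr(N(\pi)>-2\bar q)$. By (A2), any bid above $\pi$ has an expected unfilled fraction of at most $L(\pi)$. For a bid at $\pi$, this fraction is at least $\Pr(N(\pi)>\bar q)$. Moreover,
\begin{equation}\label{eq:cmp}
L(\pi)\le C\Pr(N(\pi)>\bar q)+I^{-2}.
\end{equation}
Indeed, let $t$ be the standardized value of $-2\bar q$. That of $\bar q$ is $t+O(I^{-1/2})$. Use Berry--Esseen if $t<0$, Cram\'er--Feller if $0\le t\le\log I$, and Hoeffding if $t>\log I$.

Consider a user with $v=\hp+\tau x/\rI$ and $x\ge C$. His optimal order is a bid $\pi\ge\mu$. Applying \eqref{eq:guar} at $\mu$ gives $v-\pi\ge\tau x/(4\rI)$. We may assume that $\ell\ge I^{-2}$. Then \eqref{eq:cmp} gives $L(\pi)\le C_1\ell$ for a constant $C_1\ge1$.

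Let $\pi'$ be the smallest grid price with $\pi'\ge\pi$ and $L(\pi')\le\ell/2$. It exists because, at the largest grid price, $D=0$ and $\E S\ge cI$, so that $L$ is exponentially small. If $\pi'+\epsilon\le v$, optimality gives $(v-\pi)(1-\ell)\ge(v-\pi'-\epsilon)(1-\ell/2)$. Therefore
\[
\pi'+\epsilon-\pi\ge(v-\pi)\ell/2\ge\Delta,\qquad\text{where }\Delta=\tau x\ell/(8\rI).
\]
This inequality is immediate if $\pi'+\epsilon>v$. If $\Delta\le4\epsilon$, then \eqref{eq:tail} holds. Otherwise $\pi'-\pi-\epsilon\ge\Delta/2$.

In the latter case, consider any user with value $v'$ who bids at least $\pi'$. He could bid $\pi+\epsilon$ instead, so $v'-\pi'\ge(v'-\pi-\epsilon)(1-C_1\ell)$. This implies
\[
v'\ge\pi+\frac{\Delta}{2C_1\ell}\ge\mu+\frac{\tau x}{16C_1\rI}.
\]
Only such users contribute to $D(\pi'-\epsilon)$. All users with cost at most $\hp-C/\rI$ contribute to $S(\pi'-\epsilon)$. By \eqref{eq:comp} and the bounds on $f$,
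\[
\E N(\pi'-\epsilon)\le-(cx-C)\rI.
\]
The minimality of $\pi'$ and Hoeffding's inequality give $\ell/2<L(\pi'-\epsilon)\le Ce^{-cx^2}$. \QEDB

\section{Proof of Theorem \ref{thm:1}}\label{app:g}
Existence is Lemma \ref{lem:1}, and (a) follows from Lemmas \ref{lem:3} and \ref{lem:4}. From now on we center $U_I$ at $\hp$. By Appendix \ref{app:d}, it converges locally uniformly to $U(x)=\sup_uu(x-\psi(u))$. By Lemma \ref{lem:4},
\begin{equation}\label{eq:U}
U'(x)=u_b(x),\qquad U(x)=u_b(x)\bigl[x-\psi(u_b(x))\bigr],\qquad \lim_{x\to\infty}[x-U(x)]=\psi(1).
\end{equation}
By Lemma \ref{lem:2}(b), users with $v\ge\hp-\theta/2$ never sell. If such a user optimally bids $\hp+\tau y/\rI$ with fill rate $1-\ell$, then
\begin{equation}\label{eq:bid}
U_I(x)=(1-\ell)(x-y).
\end{equation}

\emph{Bounded $x$.} Fill rates are subgradients of $U_I$, and $U$ is $C^1$. So they converge to $u_b(x)$ locally uniformly. By monotonicity, the convergence is uniform over all $x$. For $\psi(0)+\eta\le x\le K$ with $\eta>0$, equations \eqref{eq:U} and \eqref{eq:bid} give $y\to\psi(u_b(x))$ uniformly.

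\emph{Large $x$.} Since $x\le C\rI$, Lemma \ref{lem:5} gives
\begin{equation}\label{eq:int}
\int_{x\ge K}\ell\,dx\le Ce^{-cK^2}+C\epsilon\rI\log I+CI^{-3/2}.
\end{equation}
So, uniformly for $x\ge K$, the difference $x-U_I(x)$ is within $Ce^{-cK^2}+o(1)$ of $K-U(K)$. These users bid at least $\mu$, so $y\ge-C$. Lemma \ref{lem:5} then gives $\ell(x-y)\le Ce^{-cK^2}+o(1)$. By \eqref{eq:bid}, $y=x-U_I(x)-\ell(x-y)$. Hence $y$ is uniformly close to $\psi(1)$ when first $K$ and then $I$ are taken large. The same is true of $\psi(u_b(x))$.

\emph{Small $x$.} The two cases above have mirror images for sellers. They show that a seller with local cost at most $0$ asks at least $\psi(0)-o(1)$ in local units. The other sellers do so by admissibility. Hence a buyer with $x\le\psi(0)+\eta$ and a positive fill rate has $\psi(0)-o(1)\le y\le\psi(0)+\eta$. For such a buyer, $\psi(u_b(x))$ lies in $[\psi(0),\psi(0)+\eta]$. Letting $\eta\to0$ proves (b), and (c) follows.

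We record two consequences. First, by (c), users with $v\ge\hp-\theta/2$ and $x<\psi(0)-1$ never trade. Second, combining this with the first two cases,
\begin{equation}\label{eq:unif}
U_I(x)-U(x)\to0\quad\text{uniformly over all users and types with }v\ge\hp-\theta/2.
\end{equation}
The mirror statements hold for sellers. \QEDB

\section{Proof of Theorem \ref{thm:2}}\label{app:h}
Let $\theta'=\theta+h/\rI$ and $\hp'=\hp(\theta')$. Expanding \eqref{eq:comp} gives $\hp'-\hp=(\lambda h+o(1))/\rI$, and $\lambda h=h_b$. Thus
\[
\hp'=\hp+\frac{\tau\psi(1)+o(1)}{\rI},\qquad \hp'-\theta'=\hp-\theta+\frac{\tau\psi(0)+o(1)}{\rI}.
\]
In the one-price equilibrium with fee $\theta'$, the average gain at value $v$ is
\[
T_0(v)=m_b(v-\hp')^++m_s(\hp'-\theta'-v)^+.
\]

\emph{User gains.} By \eqref{eq:U}, the function $U(x)-(x-\psi(1))^+$ is bounded and vanishes as $|x|\to\infty$. By \eqref{eq:unif} and its mirror image, $\rI(T-T_0)$ is uniformly bounded. It tends to zero at every $v$ except the two limiting marginal values. Dominated convergence gives $I\int(T-T_0)f\,dv=o(\rI)$.

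\emph{Volume and overage.} Let $g$ be bounded, and continuous at the two limiting marginal values. By Theorem \ref{thm:1}, \eqref{eq:int}, and \eqref{eq:U},
\[
\rI\int_{\hp-\theta/2}^\kappa(T'-T_0')\,g\,dv\ \longrightarrow\ \tau m_b\,g(\hp(\theta_\infty))\int_{\mathbb R}\bigl[u_b(x)-\one\{x>\psi(1)\}\bigr]dx=0.
\]
The integral over $[0,\hp-\theta/2]$ is treated in the same way. Taking $g=f$ proves the claim for volume. Each unit bought lowers the buyer's expected overage payment by $v$, and each unit sold raises the seller's by $v$. So taking $g(v)=vf(v)$ proves the claim for overage revenue.

\emph{Trading revenue.} The trading revenue equals the reduction in overage payments minus the users' gains. It is therefore $I\theta'\nu(\theta')+o(\rI)$. Subtracting the fees $\theta V$ leaves a gap revenue of $\nu h\rI+o(\rI)$. Finally, $I\nu(\theta')=I\nu-k_bh_b\rI+o(\rI)$, and $k_bh_b=\sigma\varphi(z(\lambda))$. \QEDB

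\section{Proof of Theorem \ref{thm:3}}\label{app:i}
Let $H(\pi)=\sum_i[q_i^b(v_i-\pi)^++q_i^s(\pi-\theta-v_i)^+]$. We compare both $\Sigma^*$ and $\Sigma$ with $H(\hp)$.

\emph{The optimum.} By linear programming duality, $\Sigma^*=\min_\pi H(\pi)$. The function $H$ is convex, and its right derivative is $-N^0$, where $N^0$ is the excess demand under truthful reports. Hence
\[
H(\hp)-\Sigma^*=\int_{\hp}^\kappa N^0(\pi)^+\,d\pi+\int_\theta^{\hp}N^0(\pi)^-\,d\pi.
\]
Let $Z$ be standard normal. For $y\ge0$, the central limit theorem and the bound on second moments give
\[
\frac{\E\,N^0(\hp+\tau y/\rI)^+}{\sigma\rI}\to\E(Z-y)^+.
\]
By Hoeffding's inequality and the lower bound on $f$, the left side is at most $Ce^{-cy^2}$. The second integral is symmetric, and $\int_0^\infty\E(Z-y)^+dy=1/4$. Therefore
\begin{equation}\label{eq:fb}
\E H(\hp)-\E\Sigma^*\to\sigma\tau/2=k\tau^2/2.
\end{equation}

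\emph{The equilibrium.} Purchases equal sales, so $\Sigma=\sum_i[(v_i-\hp)r_i^b+(\hp-\theta-v_i)r_i^s]$. The buyers' contribution to $\E H(\hp)-\E\Sigma$ is
\[
I\int_{\hp-\theta/2}^\kappa(v-\hp)\bigl[m_b\one\{v>\hp\}-T'(v)\bigr]f(v)\,dv.
\]
Substitute $v=\hp+\tau x/\rI$. The integrand vanishes for $x<\psi(0)-1$. By Lemma \ref{lem:5}, the range $x\ge K$ contributes at most $Ce^{-cK^2}+C\epsilon I+C/I$. Since $\epsilon I\to0$, Theorem \ref{thm:1} shows that the contribution converges to
\[
k_b\tau^2\int_{\mathbb R}x\bigl[\one\{x>0\}-u_b(x)\bigr]dx=\frac{k_b\tau^2}2\int_0^1x_b(u)^2\,du.
\]
The equality holds because $u_b$ is the distribution function of $x_b(\xi)$. Likewise, the sellers contribute $\frac12k_s\tau^2\int_0^1x_s^2\,du$.

We have $(1-\lambda)x_b+\lambda x_s=z$ and $x_b-x_s=\psi'$. Hence $(1-\lambda)x_b^2+\lambda x_s^2=z^2+\lambda(1-\lambda)\psi'^2$, and
\[
\E H(\hp)-\E\Sigma\to\frac{k\tau^2}2\Bigl[1+\lambda(1-\lambda)\int_0^1\psi'(u)^2du\Bigr].
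\]
Subtract \eqref{eq:fb} and use $k\tau^2=\sigma^2/k$. The integral is positive and finite, because $\psi'$ is positive and continuous on $(0,1)$ and is $O(|z|)$ at both ends. \QEDB

\end{document}
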